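\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theo}{Theorem}
\newenvironment{proof}{\noindent\textbf{Proof:~}}{\hfill$\square$\medskip}

\newcommand{\A}{\mathcal{A}_{v_{ref}}}
\newcommand{\D}{\mathcal{D}_{v_{ref}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vr}{v_{ref}}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{A Short Energy Proof of an LMI Stability Test for a Mass-Spring System
subject to Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mass is pulled through a spring at a constant speed $\vr>0$, against
set-valued friction with a Gaussian Stribeck curve and a viscous coefficient
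$k_v>0$. Barreau, Tarbouriech and Gouaisbaut gave matrix inequalities under
which steady sliding is globally asymptotically stable. Their proof nests an
attractor inside a basin of attraction. This note gives a shorter proof that
analyzes neither set. Averaging one of the inequalities over four points shows
that the hypotheses force $k_v\vr>2F_S/\sqrt3$, where $F_S$ is the static
friction level. At such speeds the error obeys the equation of an oscillator
with positive damping, and the energy argument applies. Several hypotheses of
the original theorem turn out to be unnecessary, and the stability is
exponential. The proof also gives the explicit sufficient condition
$k_v\vr>\frac87(F_S-F_C)$, where $F_C$ is the Coulomb level.
\end{abstract}

\begin{keyword}
Friction \sep Lyapunov methods \sep Global asymptotic stability \sep LMI
\end{keyword}

\end{frontmatter}

\section{Introduction}

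In many sliding contacts the friction force drops as the speed rises from zero.
This Stribeck effect acts as a negative damping, and it can sustain stick-slip
oscillations even when steady sliding is locally stable. One would therefore
like to know at which speeds every motion settles down.

The question has been approached in several ways. The bifurcations of the
spring-block model are described in \cite{elmer}, and the range of speeds in
which stick-slip coexists with stable sliding is estimated in \cite{papangelo}.
The amplitude of the oscillations is approximated by perturbation methods in
\cite{thomsen} and by Lyapunov's second method in \cite{abdo}. Energy arguments
for systems with set-valued friction are developed in \cite{leine}.

The closest work is that of Barreau, Tarbouriech and Gouaisbaut \cite{btg},
whose main result (Theorem~3 there) is a test for global asymptotic stability in
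the form of matrix inequalities. Its proof rests on two other theorems. The
first encloses the friction between relays and obtains a global attractor from
one Lyapunov function, treating slip and stick separately. The second combines a
linearization, a local sector condition and another Lyapunov function to
estimate a basin of attraction. An inclusion between the two sets completes the
argument. We know of no other proof.

This note proves the same theorem by a different route. The matrices supplied by
the test are never used as Lyapunov functions. They serve only to show that the
pulling speed is large, which takes one trace computation. At large speed the
viscous term dominates every chord of the Stribeck curve drawn from the
operating point. The system is then a damped oscillator on the whole state
space, sticking included. No result of \cite{btg} is used.

The general tools are classical. Stability of an oscillator whose damping varies
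between two positive constants goes back at least to \cite{levin}, and adding a
small cross term to the energy is a standard device, used for instance in
\cite{haraux}. Averaging a matrix inequality over test vectors is the easy half
of semidefinite duality \cite{bv}. Dissipation-based arguments are also
mentioned as future work in \cite{btg}. The contribution here is the pair of
estimates in Lemmas~\ref{lem:sector} and~\ref{lem:speed}, which together reduce
the test to the energy argument.

Section~\ref{sec:model} recalls the model and the test.
Section~\ref{sec:energy} proves stability above an explicit speed, and
Section~\ref{sec:feas} bounds from below the speeds at which the test is
feasible. The main theorem follows in Section~\ref{sec:GAS}.
Section~\ref{sec:ex} revisits the example of \cite{btg}, and
Section~\ref{sec:conclu} concludes.

\medskip
\noindent{\bf Notation.} For symmetric matrices, $P\succ0$ and $P\succeq0$ mean
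positive definite and positive semidefinite. We write $\He(X)=X+X^\top$, $\tr X$
for the trace, $I_n$ for the identity, $\col(\cdot)$ for a stacked column vector
and $\|\cdot\|$ for the Euclidean norm. The map $\Sign$ is the usual sign away
from zero, with $\Sign(0)=[-1,1]$.

\section{Model description and problem formulation}
\label{sec:model}

\subsection{Physical setup}

A body of mass $m>0$ and velocity $v$ is attached to a spring of stiffness $k$,
whose other end moves at speed $\vr$. The friction force is $k_vv+F_{nl}(v)$,
where
\begin{equation}\label{eq:friction}
F_{nl}(v)=\left(F_C+\Delta\,e^{-v^2/v_s^2}\right)\Sign(v),
\qquad \Delta=F_S-F_C .
\end{equation}
Here $F_S=\mu_Smg$ and $F_C=\mu_Cmg$ are the static and Coulomb levels. The
standing assumptions of \cite{btg} are kept throughout.

\begin{assumption}\label{ass}
The constants $\vr$, $k$, $k_v$, $v_s$ are positive, and $0<F_C<F_S$.
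\end{assumption}

Let $\varepsilon=\col(\varepsilon_1,\varepsilon_2)$ collect the deviations of
the velocity and of the position from steady sliding, so that
$\varepsilon_1=v-\vr$. Newton's law gives
\begin{equation}\label{eq:error}
\dot\varepsilon\in A\varepsilon+B\phi(\varepsilon_1),
\qquad
\phi(\varepsilon_1)=F_{nl}(\varepsilon_1+\vr)-F_{nl}(\vr),
\end{equation}
with
\[
A=\begin{bmatrix}-k_v/m&-k/m\\1&0\end{bmatrix},\qquad
B=\begin{bmatrix}-1/m\\0\end{bmatrix}.
\]
We also set $C=\begin{bmatrix}1&0\end{bmatrix}$. A solution is a locally
absolutely continuous function satisfying \eqref{eq:error} almost everywhere.
The right-hand side is upper semicontinuous, has nonempty compact convex values
and grows at most linearly. Solutions therefore exist from every initial state
and extend to all $t\ge0$ \cite{filippov}. The estimates below hold for every
solution.

\subsection{Problem Statement}

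Let $\pi_i$ be the $i$-th row of $I_4$. For a $2\times2$ matrix $P_g\succ0$,
define
\[
\begin{array}{ll}
D=\begin{bmatrix}A&B&-F_{nl}(\vr)B\end{bmatrix},&
H=\begin{bmatrix}I_2&0&0\end{bmatrix},\\[2pt]
\Pi_0=\pi_4^\top\pi_4-H^\top P_gH,&
\Pi_1=\pi_3^\top\pi_3-F_S^2\pi_4^\top\pi_4,\\[2pt]
\Pi_2=F_C^2\pi_4^\top\pi_4-\pi_3^\top\pi_3,&
\Pi_3=-\He\left((\pi_1+\vr\pi_4)^\top\pi_3\right).
\end{array}
\]
The test of \cite[Theorem~3]{btg} asks for $P_g,P_l\succ0$, $r_l\in(0,\vr)$ and
multipliers $\tau_0,\dots,\tau_3$, introduced as nonnegative in
\cite[Theorem~1]{btg}, such that
\begin{gather}
M:=\He(D^\top P_gH)-\tau_0\Pi_0-\tau_1\Pi_1-\tau_2\Pi_2-\tau_3\Pi_3\prec0,
\label{eq:LMI}\\
\begin{bmatrix}P_l&C^\top\\C&r_l^2\end{bmatrix}\succeq0,
\qquad P_g\succeq P_l .
\label{eq:inclu}
\end{gather}
It also imposes further conditions, which will not be needed: a matrix
inequality for the stick phase \cite[(12)]{btg}, a regional matrix inequality
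\cite[(29)]{btg}, and the Hurwitz property of $A$ and of the linearization at
the origin. Its conclusion is that the origin is globally asymptotically stable
and that the sets
\[
\A(P_g)=\{\varepsilon \mid \varepsilon^\top P_g\varepsilon<1\},\qquad
\D(P_l)=\{\varepsilon \mid \varepsilon^\top P_l\varepsilon\le1\}
\]
satisfy $\A(P_g)\subseteq\D(P_l)$.

\begin{problem}\label{pb}
Derive this conclusion directly from \eqref{eq:LMI} and \eqref{eq:inclu}.
\end{problem}

\section{Energy Analysis}
\label{sec:energy}

We first bound the chords of the friction curve drawn from the operating point.

\begin{lemma}\label{lem:sector}
For every $\varepsilon_1\ne0$ and every $p\in\phi(\varepsilon_1)$,
\[
-\frac{8\Delta}{7\vr}\le\frac{p}{\varepsilon_1}\le\frac{2F_S}{\vr}.
\]
\end{lemma}

\begin{proof}
Put $\theta=1+\varepsilon_1/\vr$. If $\theta\le0$, the claim follows from
$\varepsilon_1\le-\vr$ and $-2F_S\le p\le\Delta$. If $\theta>0$, then with
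$b=\vr^2/v_s^2$,
\[
\frac{p}{\varepsilon_1}=-\frac{\Delta}{\vr}\,Q,
\qquad
Q=\frac{e^{-b\theta^2}-e^{-b}}{1-\theta}>0,
\]
and it remains to show that $Q\le8/7$.

For $\theta>1$, the mean value theorem gives $\zeta>1$ with
$Q=2b\zeta e^{-b\zeta^2}\le2b\zeta^2e^{-b\zeta^2}\le2/e$.

For $0<\theta<1$, the function $b\mapsto Q$ vanishes at $0$ and at infinity. It
is thus largest at its only critical point, where
$e^{-b}=\theta^2e^{-b\theta^2}$. Its value there is $(1+\theta)\theta^\beta$,
with $\beta=2\theta^2/(1-\theta^2)$. Bernoulli's inequality
$\theta^{-\beta}\ge1+\beta(1-\theta)$ then yields
\[
Q\le\frac{(1+\theta)^2}{1+\theta+2\theta^2}
=\frac87-\frac{(1-3\theta)^2}{7(1+\theta+2\theta^2)}\le\frac87 .
\]
\end{proof}

The total damping is therefore positive once $\vr$ is large enough.

\begin{theo}\label{theo:energy}
Under Assumption~\ref{ass}, if
\begin{equation}\label{eq:speed}
k_v\vr>\tfrac87\,(F_S-F_C),
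\end{equation}
then the origin of \eqref{eq:error} is globally exponentially stable: there are
$K,\alpha>0$ such that every solution satisfies
$\|\varepsilon(t)\|\le Ke^{-\alpha t}\|\varepsilon(0)\|$ for $t\ge0$.
\end{theo}

\begin{proof}
By Lemma~\ref{lem:sector} and $\phi(0)=0$, every solution satisfies, for almost
all $t$,
\[
m\dot\varepsilon_1=-d(t)\,\varepsilon_1-k\varepsilon_2,\qquad
\dot\varepsilon_2=\varepsilon_1,\qquad d_0\le d(t)\le d_1,
\]
where $d_0=k_v-8\Delta/(7\vr)>0$ and $d_1=k_v+2F_S/\vr$. For $\eta>0$, let
\[
W=\tfrac12m\varepsilon_1^2+\tfrac12k\varepsilon_2^2
+\eta\,m\,\varepsilon_1\varepsilon_2 .
\]
Young's inequality gives
\begin{align*}
\dot W&=-(d-\eta m)\varepsilon_1^2-\eta d\,\varepsilon_1\varepsilon_2
-\eta k\varepsilon_2^2\\
&\le-\left(d_0-\eta m-\frac{\eta d_1^2}{2k}\right)\varepsilon_1^2
-\frac{\eta k}{2}\,\varepsilon_2^2 .
\end{align*}
For small $\eta$, the form $W$ is positive definite and the last form is
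negative definite. Hence $\dot W\le-2\alpha W$ almost everywhere, for some
$\alpha>0$ independent of the solution. Integrating gives the claim.
\end{proof}

\section{Feasibility Analysis}
\label{sec:feas}

This section is purely algebraic. It shows that the test can succeed only at
high speed.

\begin{lemma}\label{lem:speed}
Suppose that \eqref{eq:LMI} holds with $P_g\succ0$ and $\tau_2,\tau_3\ge0$, and
that $CP_g^{-1}C^\top\le\vr^2$. Then $k_v\vr>2F_S/\sqrt3$.
\end{lemma}

\begin{proof}
The $(3,3)$ entry of $M$ is $\tau_2-\tau_1$, so $\sigma:=\tau_1-\tau_2>0$.
Evaluate $M$ at $\col(\varepsilon,f,1)$, where
$\varepsilon^\top P_g\varepsilon=1$ and $f\in\R$ is arbitrary. The term in
$\tau_0$ vanishes. Dropping the nonnegative term $\tau_2(F_S^2-F_C^2)$ leaves
\begin{equation}\label{eq:form}
2\varepsilon^\top P_g\big(A\varepsilon+B(f-F_{nl}(\vr))\big)
+2\tau_3(\varepsilon_1+\vr)f+\sigma(F_S^2-f^2)<0 .
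\end{equation}
Take $f=k_v(\vr/2-\varepsilon_1)$, and average \eqref{eq:form} over the four
points $\varepsilon$ given by the columns of $\pm P_g^{-1/2}$. The mean of
$\varepsilon$ is $0$ and the mean of $\varepsilon\varepsilon^\top$ is
$P_g^{-1}/2$. In particular, $\varepsilon_1^2$ has mean
$s=CP_g^{-1}C^\top/2\le\vr^2/2$.

The first term of \eqref{eq:form} has mean $\tr(A-k_vBC)=0$. The second has mean
$2\tau_3k_v(\vr^2/2-s)\ge0$. The third must therefore have negative mean, that
is,
\[
F_S^2<k_v^2\left(\tfrac14\vr^2+s\right)\le\tfrac34\,k_v^2\vr^2 .
\]
\end{proof}

\begin{remark}
The number $f$ is a free variable of the quadratic form and need not be a value
of $F_{nl}$. Its linear part cancels the viscous damping, which makes the trace
vanish. Its constant part keeps the mean power $(\varepsilon_1+\vr)f$
nonnegative.
\end{remark}

\section{Global Asymptotic Stability Analysis}
\label{sec:GAS}

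The two thresholds can now be compared, which solves Problem~\ref{pb}.

\begin{theo}\label{theo:GAS}
Under Assumption~\ref{ass}, suppose that $P_g,P_l\succ0$, $r_l\in(0,\vr)$,
$\tau_0,\tau_1\in\R$ and $\tau_2,\tau_3\ge0$ satisfy \eqref{eq:LMI} and
\eqref{eq:inclu}. Then $\A(P_g)\subseteq\D(P_l)$, and the origin of
\eqref{eq:error} is globally exponentially stable, hence globally asymptotically
stable. In particular, \cite[Theorem~3]{btg} holds.
\end{theo}

\begin{proof}
The inclusion is immediate from $P_g\succeq P_l$. By \eqref{eq:inclu} and a
Schur complement, $CP_g^{-1}C^\top\le CP_l^{-1}C^\top\le r_l^2<\vr^2$. Since
$2/\sqrt3>8/7$ (that is, $49>48$), Lemma~\ref{lem:speed} gives
\[
k_v\vr>\tfrac{2}{\sqrt3}F_S>\tfrac87\,(F_S-F_C),
\]
and Theorem~\ref{theo:energy} applies.
\end{proof}

\begin{remark}
The proof in \cite{btg} invokes a regional theorem that requires a bound
$\lambda\ge\lambda_{min}(r_l)$ on a sector slope \cite[(31)]{btg}. This bound is
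not listed among the hypotheses of \cite[Theorem~3]{btg}. Since $\lambda$ plays
no role above, that theorem is true whether or not the bound is imposed.
\end{remark}

\section{Numerical Example}
\label{sec:ex}

The example of \cite{btg} has $m=1$, $g=9.81$, $v_s=0.8$, $\mu_C=0.2997$,
$\mu_S=0.5994$, $k=2$ and $k_v=1$, in SI units. Thus $F_S\approx5.880$ and
$F_C\approx2.940$. Theorem~\ref{theo:energy} gives global exponential stability
for all $\vr\ge3.37$~m/s. By Lemma~\ref{lem:speed}, conditions
\eqref{eq:LMI}--\eqref{eq:inclu} have no admissible solution for
$\vr\le6.78$~m/s. This agrees with the threshold of $9.59$~m/s obtained with a
solver in \cite{btg}. The simulations reported there suggest that stick-slip
already disappears near $1.45$~m/s, so \eqref{eq:speed} is likely still
conservative.

\section{Conclusion}
\label{sec:conclu}

For the friction law \eqref{eq:friction} under Assumption~\ref{ass}, the global
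stability theorem of \cite{btg} follows from a chord estimate, a four-point
average and the energy argument for a damped oscillator. Every case accepted by
the matrix test also satisfies the scalar condition \eqref{eq:speed}, which
involves neither $k$ nor $v_s$.

The argument says nothing about speeds that violate \eqref{eq:speed}. There the
separate attractor and basin estimates of \cite{btg} remain of interest. It
would be natural to look for a sharper explicit threshold that takes the
stiffness into account, and for a counterpart of Lemma~\ref{lem:speed} in
systems of higher order.

\end{document}
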